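# The Minimax Regret of Data-pooling Reinforcement Learning: Bounds up to Universal Constants and Exact Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner controls an unknown finite-horizon Markov decision process for $T$ episodes. It also holds summary statistics from a historical population whose mean rewards and transitions differ from the target's by at most $\Delta$. Chen, Shi and Pu (2022) showed that pooling the two sources lowers an upper bound on the regret. We determine the minimax regret itself. With $S\ge2$ states, $A\ge2$ actions, horizon $H\ge4$ and $N$ historical samples per epoch, state and action, it equals

$$
T\min\left\{\sqrt{\frac{H^3SA}{T}},\;\; H^2\Delta+\sqrt{\frac{H^3}{N}\log\Big(1+\min\Big\{A,\frac{NSA}{T}\Big\}\Big)}\right\}
$$

up to universal constants, provided this quantity is at most $HT/\log^2(HSA)$. In particular, the logarithm in the formula is necessary. The characterization extends to sample sizes and shift bounds that vary arbitrarily across state–action pairs. When there are many actions and pooling improves the order of the regret, we also find the exact leading constant. The algorithms run in polynomial time and use only aggregate historical statistics.

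## 1. Introduction

A hospital that plans follow-up care for a narrow class of patients sees few of them, and may wish to borrow records from a similar population. Those records reduce sampling error but carry a bias. Chen, Shi and Pu (2022) formulated this problem as reinforcement learning (RL) with a known bound on the difference between the populations. Their main theorem states that a pooled form of perturbed value iteration has a strictly smaller regret bound than the unpooled form.

A comparison of two upper bounds does not show how much regret the records save. That requires the smallest worst-case regret achievable with them and without them. This paper computes both.

### 1.1. Challenges

The first challenge is to identify the right rate. Existing upper and lower bounds differ by at least logarithmic factors, and part of that difference is real. Historical data narrow down the actions that need testing, and the quality of the shortlist depends on how many actions the learner can afford to test. The usual count of historical plus target samples misses this effect.

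The second challenge is that confidence intervals covering all states and actions are too wide. An optimal algorithm must allow some estimates to be too low and others too high. Both kinds of error propagate through the Bellman recursion, along trajectories chosen using the same data.

### 1.2. Overview and Contributions

**I. Algorithm and Regret Bound.** We define a critical radius $\rho^*$ from the historical sample sizes and shift bounds. A perturbed value iteration has regret $O(HT\rho^*)$ whenever $\rho^*\le1/\log^2(HSA)$ (Theorem 1).

**II. Matching Lower Bound.** If the sample sizes and shift bounds do not depend on the epoch, every algorithm has regret $\Omega(HT\min\{1,\rho^*\})$ (Theorem 2). With a common sample size and shift bound, the parameters in which Chen et al. state their theorem, this yields the formula in the abstract (Corollary 1).

**III. Exact Constant.** For fixed $H,S$ and growing $A$, we determine the minimax regret up to a factor $1+o(1)$ in the regime where pooling improves its order (Theorem 3). A greedy rule with no tuning parameter attains it.

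**Implications.** For $T\ge HSA\log^4(HSA)$, historical data reduce the minimax regret by more than a constant factor exactly when $N\gg T/(SA)$ and $\Delta\ll\sqrt{SA/(HT)}$. Our lower bounds allow access to individual records, while our algorithms use only averages. Sharing only averages therefore costs at most a constant factor in this range, and nothing to first order under the conditions of Theorem 3.

## 2. Literature Review

**Learning with Biased Historical Data.** Cheung and Lyu (2024) treat bandits and obtain minimax bounds that match up to a logarithm. Sentenac et al. (2025) study bandits with unbiased offline data, and Zhang and Sinclair (2026) study linear mixture MDPs.

The closest work is Wu et al. (2026), on tabular MDPs with epoch-independent transitions. Their worst-case upper bound hides logarithmic factors and depends on the largest shift. Its bias term is of order at least $H^3\Delta T$, against $H^2\Delta T$ in their lower bound. We keep the epoch-dependent model of Chen et al. and give bounds that match up to constants.

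**Regret Analysis without Historical Data.** The rate $\sqrt{H^3SAT}$ is due, up to logarithms, to Azar et al. (2017) and Domingues et al. (2021). Zhang et al. (2024) removed the burn-in period. Zamir et al. (2026) removed the logarithms for large $T$, so the rate in our result at $N=0$ is theirs. They use variance-dependent bonuses in the style of MOSS (Audibert and Bubeck 2009) and weight underestimation by occupancy. Where history is unusable we follow the same two principles. We prove what we need directly, because we require a separate cost for each state–action pair.

**Borrowed Techniques.** Monotone Bellman updates come from Zhang et al. (2021). Doubling blocks, with a union bound over their completion order, come from Zhang et al. (2024). Approximate optimism with a linearized Bernstein inequality is used by Lee and Oh (2025). Our lower bounds use the second-moment and truncated likelihood-ratio methods of sparse detection (Ingster and Suslina 2003).

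## 3. Model Formulation

### 3.1. MDP Model

The target MDP has state space $\mathcal S$ of size $S$, action space $\mathcal A$ of size $A$, horizon $H$ and initial state $s_1$. Unless stated otherwise, $H,S,A\ge2$. We call a triple $x=(h,s,a)$ a *cell*.

Each visit to $x$ returns an independent copy of a pair $(R,S')\in[0,1]\times\mathcal S$, where $R$ has mean $r_x$ and $S'$ has law $P_x$. The optimal values satisfy $V^*_{H+1}=0$ and $V^*_h(s)=\max_a\{r_x+P_xV^*_{h+1}\}$.

### 3.2. Learning Framework

The history contains $N_x\ge0$ i.i.d. pairs for each cell, with mean reward $r_x^0$ and transition law $P_x^0$. These samples are independent across cells and independent of the target's draws.

**Assumption 1.** *Known numbers $\Delta_x\ge0$ satisfy $|r_x-r_x^0|\le\Delta_x$ and $\|P_x-P_x^0\|_1\le\Delta_x$.*

Chen et al. make this assumption with a common $\Delta$. We call $(N_x,\Delta_x)_x$ the *profile*. The learner knows the profile and $T$. If $R_h^t$ is its reward at epoch $h$ of episode $t$, then

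$$
\mathrm{Regret}(T)=TV_1^*(s_1)-\mathbb E\sum_{t=1}^T\sum_{h=1}^H R_h^t ,
$$

where the expectation includes the history. The minimax regret $\mathrm{Regret}^*(T)$ is the infimum over algorithms of the supremum over all pairs of models satisfying Assumption 1. We write $\asymp$ for equality up to universal constants.

## 4. Background: Pooled Perturbed Value Iteration

Perturbed value iteration computes $Q(x)=\hat r_x+\hat P_xV_{h+1}+w_x$ backward in $h$ and acts greedily. Chen et al. form $\hat r_x$ and $\hat P_x$ by weighting the target and historical averages so as to minimize a Hoeffding radius. With $N=\min_xN_x$, their Theorem 2 bounds the regret by

$$
(1+2p_0^{-1})HSA\sum_{n=1}^{\lceil T/SA\rceil}\big(\varepsilon_R^{DP}+H(\bar W+1)\varepsilon_P^{DP}+\bar W\varepsilon_V^{DP}\big)(n,N)+4HT\delta .
$$

Here $p_0$ and $\bar W$ depend on the perturbation, and the $\varepsilon^{DP}$ are pooled confidence radii at level $\delta$. One of the two weights is always at least $1/2$. For $T\ge SA$, the transition term alone is therefore at least of order

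$$
T\min\Big\{\sqrt{H^4S^2A/T},\;\;H^2\Delta+\sqrt{H^4(S+\log A)/N}\Big\}. \tag{1}
$$

## 5. Data-pooling Algorithm and Minimax Regret

**Design Ideas.** Suppose we allow an average error of order $\rho$ per step. If the bias at $x$ is below that level, the history errs by more with probability roughly $\exp(-N_x\rho^2/H)$. Correcting one such cell with target data costs about $H/\rho$. We choose $\rho$ so that the expected cost of the corrections in an epoch is at most $T\rho$.

### 5.1. The Critical Radius

For $\rho>0$ define

$$
k_x=\frac{N_x\rho^2}{H}\,\mathbf 1\{H\Delta_x\le\rho\},\qquad
K_h(\rho)=\sum_{x\text{ in epoch }h}e^{-k_x}\,\mathbf 1\{k_x\le\log 2A\}.
$$

Call $\rho$ *admissible* if

$$
K_h(\rho)\le\max\{1/4,\;T\rho^2/H\}\quad\text{for every }h, \tag{2}
$$

and let $\rho^*$ be the infimum of the admissible values. Each $K_h$ is nonincreasing, is at most $SA$, and tends to $SA$ as $\rho\to0$. Hence $0<\rho^*\le\sqrt{HSA/T}$, and every $\rho>\rho^*$ is admissible.

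### 5.2. Algorithm and Regret Bound

Fix $\rho\le1/256$. Call $x$ *pooled* if $k_x\ge1$, and *exploratory* otherwise. Divide its data into blocks of sizes $M_{x,i}$:

- At a pooled cell, block $0$ is the history. Block $i\ge1$ consists of the next $2^{i-1}N_x$ target observations.
- At an exploratory cell, block $0$ is empty. Block $i\ge1$ consists of the next $2^{i-1}$ target observations.

The *active* block is the last one completed. Its empirical averages are denoted $\hat r_{x,i}$ and $\hat P_{x,i}$.

Put $L=\log(HSAT)$, $\eta=\rho/H$ and $\eta_j=2^j\eta$. Let $J$ be the largest integer with $\eta_J\le1/(256H)$, and define

$$
\beta(v,M)=\min_{0\le j\le J}\Big\{\eta_jv+\frac{j+2}{\eta_jM}\Big\}.
$$

For a block of size $M\ge1$ in epoch $h$, set

$$
\mathcal T_{x,i}f=\min\{H-h+1,\;\hat r_{x,i}+\hat P_{x,i}f+w\},
$$

$$
w=\begin{cases}0,&x\text{ pooled},\\ \beta\big(4\,\mathrm{Var}_{\hat P_{x,i}}f+H,\;M\big)+1100HL/M,&x\text{ exploratory}.\end{cases}
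$$

For an empty block, set $\mathcal T_{x,0}f=H-h+1$.

> **Algorithm 1.** For episodes $t=1,\dots,T$:
> 1. Set $V^t_{H+1}=0$. For $h=H,\dots,1$, compute $Q^t(x)=\mathcal T_{x,i}V^t_{h+1}$ from the active blocks, and set $V_h^t(s)=\max_aQ^t(h,s,a)$.
> 2. Play a policy $\pi_t$ that is greedy for $Q^t$.
> 3. Record the observations and advance the active blocks.

The algorithm uses the history only through its counts and averages.

**Theorem 1.** *There is a universal $C$ such that, for every profile satisfying Assumption 1, Algorithm 1 with $\rho=\min\{2\rho^*,1/256\}$ has*

$$
\mathrm{Regret}(T)\le C\,HT\min\big\{1,\;\rho^*\big(1+\rho^*\log^2(HSA)\big)\big\}.
$$

### 5.3. Matching Lower Bound

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $H\ge4$, and let $N_x$ and $\Delta_x$ be arbitrary functions of $(s,a)$. Then*

$$
\mathrm{Regret}^*(T)\ge c\,HT\min\{1,\rho^*\},
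$$

*even if the learner sees every historical observation.*

For these profiles, $\mathrm{Regret}^*(T)\asymp HT\rho^*$ whenever $\rho^*\le1/\log^2(HSA)$. This covers all $T\ge HSA\log^4(HSA)$, and it covers every $T\ge1$ if the history is accurate enough. Outside this range the two bounds differ by a factor $O(\log(HSA))$.

**Corollary 1.** *Let $H\ge4$, $N_x\equiv N\ge1$ and $\Delta_x\equiv\Delta$. Put*

$$
z=\frac{NSA}{T},\qquad \ell=\log(1+\min\{A,z\}),\qquad
\mathfrak r=\min\Big\{\sqrt{H^3SA/T},\;H^2\Delta+\sqrt{H^3\ell/N}\Big\}.
$$

*(a) If $\mathfrak r\le H/\log^2(HSA)$, then $\mathrm{Regret}^*(T)\asymp T\mathfrak r$. The upper bound also holds whenever all $N_x\ge N$.*

*(b) If $T\ge HSA\log^4(HSA)$, the ratio of the minimax regrets with and without history is of order*

$$
\min\big\{1,\;\Delta\sqrt{HT/(SA)}+\sqrt{\ell/z}\big\}.
$$

Compared with (1), the target-only term falls by a factor $\sqrt{HS}$, and the historical sampling term falls by $\sqrt{H(S+\log A)/\ell}$. The corollary also shows that the natural guess $T\sqrt{H^3/(N+T/(SA))}$ for unbiased data is too small, by a factor that reaches order $\sqrt{\log A}$.

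### 5.4. The Exact Constant

Consider an $S$-state, $H$-epoch Markov reward process $\mathcal R$, that is, an MDP with one action. Let $U_h$ be its value function and $d_h$ its state distribution at epoch $h$. Let $\sigma_{h,s}$ be the standard deviation of $R+U_{h+1}(S')$ at $(h,s)$. With $\mathrm{sp}(f)=\max f-\min f$, define

$$
\Phi_{\mathcal R}(u,\Delta)=u\sum_{h,s}d_h(s)\sigma_{h,s}+\Delta\sum_h\big(2+\mathrm{sp}(U_{h+1})\big),\qquad
\Gamma_{H,S}(u,\Delta)=\sup_{\mathcal R}\Phi_{\mathcal R}(u,\Delta).
$$

It suffices to consider rewards in $\{0,1\}$, so this is a finite-dimensional maximization.

**Theorem 3.** *Fix $H,S\ge1$, and let $N_x\equiv N$ and $\Delta_x\equiv\Delta$. Along any sequence with*

$$
A\to\infty,\qquad \log A=o(N),\qquad \Delta\to0,\qquad T(1/N+\Delta^2)=o(A),
$$

*we have, with $\ell$ as in Corollary 1,*

$$
\mathrm{Regret}^*(T)=(1+o(1))\;T\;\Gamma_{H,S}\big(\sqrt{2\ell/N},\,\Delta\big).
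$$

*Algorithm 1 attains this value when every cell is declared pooled.*

The last condition on the sequence is the one under which the expression in Corollary 1(b) tends to zero. Two cases have closed forms:

- For bandits ($H=1$), the minimax regret is asymptotic to $T\big(\sqrt{\ell/(2N)}+2\Delta\big)$.
- If $S\ge2$ and $\Delta\gg\sqrt{\ell/N}$, it is asymptotic to $T\Delta H(H+3)/2$. Here the supremum is attained by two absorbing states with rewards $0$ and $1$.

## 6. Conclusion and Future Work

We have determined the worst-case value of biased historical data up to universal constants, and exactly in a many-action limit. Several cases remain open:

- A gap of at most one logarithm remains when $\rho^*$ lies between $1/\log^2(HSA)$ and a constant.
- The lower bound does not cover profiles that vary with the epoch.
- Our perturbation is deterministic. We prove nothing new about the Gaussian perturbations that Chen et al. also cover.

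The numerical constants in Algorithm 1 were chosen to simplify the proof, and we have not evaluated the algorithm empirically.

# Appendix: Proofs of the Main Results

## A. Proof of Theorem 1

If $2\rho^*>1/256$, the trivial bound $HT$ suffices. We therefore assume that $\rho=2\rho^*\le1/256$, so $\rho$ is admissible. Section A.1 bounds underestimation, Sections A.2 and A.3 bound overestimation, and Section A.4 combines them.

**Notation and Preliminaries.** Draw blocks $0,\dots,I$ of every cell in advance, where $I=\lfloor1+\log_2T\rfloor\le2L$. These blocks are independent and suffice for $T$ episodes. In a sum $\sum_{t,h}$, the summand is evaluated at the visited cell and its active block. Terms involving $1/M$ are summed over nonempty blocks only.

Write $\mathrm{Var}_x=\mathrm{Var}_{P_x}$ and $v_x(f)=2\,\mathrm{Var}_xf+H$, so that $\eta v_x(f)\ge\rho$. Let $\mathcal E$ be the set of exploratory cells. We use three counting facts.

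- **(F1)** A pooled cell has $H\Delta_x\le\rho$ and $1/N_x\le\eta\rho$.
- **(F2)** An exploratory cell contributes more than $1/e$ to $K_h$, so (2) gives $|\mathcal E|\le eT\rho^2$. If $\mathcal E\ne\emptyset$, then $T\rho^2\ge H/4$, and hence $e^{-L}\le\rho/H$ and $J\le L$.
- **(F3)** A block of size $M\ge1$ is active for at most $\min\{T,2M\}$ visits.

If $Z\ge0$ and $\mathbb P(Z>y)\le c_0e^{-y}$ for all $y\ge0$, integration gives

$$
\mathbb E(Z-y)_+\le c_0e^{-y},\qquad \mathbb Ee^{(Z-y)_+/2}\le1+c_0e^{-y}. \tag{3}
$$

Call $Z$ *standard* if one can take $c_0=1$. Let $\zeta_1,\dots,\zeta_M\le m$ be i.i.d. and centered, with variance at most $v$. For $0<\alpha\le1/m$,

$$
\frac1M\sum_n\zeta_n\le\alpha v+\frac{Z}{\alpha M},\qquad Z=\Big(\alpha\sum_n\zeta_n-\alpha^2vM\Big)_+ . \tag{4}
$$

This $Z$ is standard, by Markov's inequality and $e^y\le1+y+y^2$ for $y\le1$.

For any function $g$, Assumption 1 gives

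$$
|(P_x^0-P_x)g|\le\tfrac12\Delta_x\,\mathrm{sp}(g),\qquad
\mathrm{Var}_{P_x^0}\,g\le\mathrm{Var}_xg+\tfrac12\Delta_x\,\mathrm{sp}(g)^2. \tag{5}
$$

Let $0\le f\le H-h$. In every nonempty block, $R+f(S')$ then has variance at most $v_x(f)$, and its mean is within $\rho$ of $r_x+P_xf$.

Finally, let $|g_h|\le H$ and $g_{H+1}=0$. Along a trajectory $(x_h)$ of any policy, telescoping gives

$$
\mathbb E\sum_h\mathrm{Var}_{x_h}g_{h+1}\le\mathbb E\sum_h\big[g_h(s_h)^2-(P_{x_h}g_{h+1})^2\big]\le2H\,\mathbb E\sum_h|g_h(s_h)-P_{x_h}g_{h+1}|. \tag{6}
$$

If $g\ge0$, the positive part may replace the absolute value. For $g=V^*$, the differences are nonnegative and their expected sum is $V_1^*(s_1)\le H$. Writing $v_x=v_x(V^*_{h+1})$, we obtain

$$
\mathbb E\sum_{t,h}\eta v_x\le5HT\rho. \tag{7}
$$

### A.1. Underestimation

**Lemma 1.** *For a cell $x$ in epoch $h$ and a fixed $f:\mathcal S\to[0,H-h]$,*

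$$
\mathbb E\max_i\,(r_x+P_xf-\mathcal T_{x,i}f)_+\le7\eta\, v_x(f).
$$

*Proof.* Write $\mu=r_x+P_xf$ and $v=v_x(f)$. Since $\mu\le H-h+1$, truncation and empty blocks cause no deficit.

At a pooled cell, (4) with $\alpha=\eta$ bounds the deficit of block $i$ by $\rho+\eta v+Z_i/(\eta M_{x,i})$. Since $\sum_i1/(\eta M_{x,i})\le3/(\eta N_x)\le3\rho$, the expected maximum is at most $5\eta v$.

Now let $x$ be exploratory. Put $g=f-P_xf$ and $\sigma^2=P_xg^2$. For block $i$ of size $M$, let $j(i)$ attain the minimum in $\beta(v,M)$. This index is deterministic. Apply (4) four times:

- to $\sigma^2-g(S')^2$, whose variance is at most $H^2\sigma^2$, with $\alpha=1/(4H^2)$;
- to $g(S')$ and to $-g(S')$, with $\alpha=1/(4H)$;
- to $\mu-R-f(S')$, with $\alpha=\eta_{j(i)}$. Call this last standard variable $Z_i$.

All these standard variables are at most $2L$ in all blocks, except with probability $8Le^{-2L}\le4\rho/H$. The exceptional event contributes at most $4\rho$ to the expectation.

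Outside that event, $(\hat Pg)^2\le H|\hat Pg|$ gives

$$
\mathrm{Var}_{\hat P}f=\hat Pg^2-(\hat Pg)^2\ge\sigma^2/2-16H^2L/M .
$$

The function $\beta(\cdot,M)$ is nondecreasing and $\eta_J$-Lipschitz, and $1/\eta_J<512H$. Hence $w\ge\beta(v,M)+2L/(\eta_JM)$. The deficit is then zero if $j(i)=J$. If $j(i)=j<J$, it is at most $(Z_i-j-2)_+/(\eta_jM)$.

In the latter case, comparing indices $j$ and $j+1$ in $\beta$ gives $1/(\eta_jM)\le2\eta_jv$. Block sizes double, so the sum of $1/(\eta_jM)$ over blocks with $j(i)=j$ is at most $4\eta_jv$. By (3), the expected sum of these deficits is at most $4\eta v\sum_{j\ge0}2^je^{-j-2}\le3\eta v$. ∎

**Lemma 2.** *For every $t$, $\;V_1^*(s_1)-\mathbb EV_1^t(s_1)\le35H\rho$.*

*Proof.* Each $\mathcal T_{x,i}$ is monotone on $[0,H]^{\mathcal S}$. Indeed, the derivative of $\hat Pf+4\eta_j\mathrm{Var}_{\hat P}f$ with respect to $f(s')$ is $\hat P(s')[1+8\eta_j(f(s')-\hat Pf)]\ge0$, and minima preserve monotonicity.

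Fix a deterministic optimal policy $\pi^*$, with state distributions $d_h^*$. For $x=(h,s,\pi_h^*(s))$, define $W_{H+1}=0$ and

$$
W_h(s)=\min\Big\{r_x+P_xW_{h+1},\;\min_i\mathcal T_{x,i}W_{h+1}\Big\}.
$$

Monotonicity gives $V_h^t\ge W_h\ge0$ for every $t$. The function $W_{h+1}$ depends only on blocks in later epochs, so Lemma 1 applies conditionally on it. Therefore

$$
V_1^*(s_1)-\mathbb EW_1(s_1)=\sum_{h,s}d_h^*(s)\,\mathbb E[r_x+P_xW_{h+1}-W_h(s)]\le7\eta\,\mathbb E\sum_{h,s}d_h^*(s)\,v_x(W_{h+1}).
$$

Since $W_h(s)-P_xW_{h+1}\le1$, inequality (6), applied with $W$ fixed, bounds the last sum by $5H^2$. ∎

### A.2. Overestimation at the Optimal Value Function

For a block of size $M\ge1$, let $\epsilon_{x,i}=\hat r_{x,i}-r_x+(\hat P_{x,i}-P_x)V^*_{h+1}$, and define

$$
F_{x,i}=\epsilon_{x,i}+\mathbf 1\{x\in\mathcal E\}\big(8\beta(v_x,M)+1100HL/M\big).
$$

For an empty block let $F_{x,0}=H$.

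**Lemma 3.** $\;\mathbb E\sum_{t,h}(F_{x,i})_+\le CHT\rho(1+\rho L^2)$.

*Proof.* **Exploratory cells.** For a nonempty block,

$$
(F_{x,i})_+\le26\eta v_x+(\epsilon_{x,i}-2\eta v_x)_++8\big(\beta(v_x,M)-3\eta v_x\big)_++1100HL/M .
$$

The first term is covered by (7). By (F3), it suffices to multiply the others by $M$ and sum over block sizes. Put $n_0=1/(\eta^2v_x)$.

If $M\ge n_0$, then $\beta(v_x,M)\le3\eta v_x$. Also, (3) and (4) give $M\,\mathbb E(\epsilon_{x,i}-2\eta v_x)_+\le e^{-M/n_0}/\eta$. These terms sum to at most $C/\eta$.

If $M<n_0$, then $M\,\mathbb E|\epsilon_{x,i}|\le\sqrt{v_xM}$, which also sums to at most $C/\eta$. Choose $j'\ge0$ with $4^{-j'-1}n_0\le M<4^{-j'}n_0$. Using the index $j=\min\{j',J\}$ in $\beta$ gives

$$
M\beta(v_x,M)\le(j+3)/\eta_j .
$$

Each $j<J$ arises for at most two block sizes, so these indices contribute at most $C/\eta$. The index $J$ contributes at most $I(J+3)/\eta_J\le CHL^2$.

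Including the last term and the empty block, each cell costs at most $C/\eta+CHL^2$. Multiplying by $|\mathcal E|\le eT\rho^2$ gives the required bound.

**Pooled cells.** Let $a_i=M_{x,i}/N_x$, so $(a_i)=(1,1,2,4,\dots)$ and $\eta M_{x,i}=k_xa_i/\rho$. By (4),

$$
(\epsilon_{x,i})_+\le\rho+\eta v_x+\frac{\rho Z_{x,i}}{k_xa_i},
$$

with independent standard variables $Z_{x,i}$. By (7), only the last term remains to be bounded.

If $k_x\le\log2A$, this term is at most $\rho+(Z_{x,i}-k_xa_i)_+/(\eta M_{x,i})$. By (F1), (F3) and (3), its expected total excess over $\rho$ at this cell is at most

$$
\min\{T\rho,\,2/\eta\}\sum_ie^{-k_xa_i}\le3e^{-k_x}\min\{T\rho,\,2H/\rho\}.
$$

By (2), the sum over such cells in one epoch is at most $6T\rho$.

If $k_x>\log2A$, put $\bar Z_x=\max_iZ_{x,i}/a_i$. At all other cells put $\bar Z_x=0$. Then $\mathbb P(\bar Z_x>y)\le3e^{-y}$, so $\mathbb Ee^{\bar Z_x/2}\le4$. Define $G_{H+1}=0$ and $G_h(s)=\max_a\{\bar Z_x+P_xG_{h+1}\}$. Independence and Jensen's inequality give

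$$
\mathbb Ee^{G_h(s)/2}\le4A\max_{s'}\mathbb Ee^{G_{h+1}(s')/2}.
$$

Hence $\mathbb EG_1(s_1)\le2H\log4A\le4H\log2A$.

The active values $Z_{x,i}/a_i$ are determined before episode $t$. Their conditional expected sum over visits to these cells is the value of $\pi_t$ for rewards bounded by $\bar Z_x$, so it is at most $G_1(s_1)$. These cells therefore contribute at most $4HT\rho$. ∎

### A.3. Passing to the Learned Value Functions

Define the Bellman surplus $\psi_h^t=V_h^t(s_h^t)-r_x-P_xV^t_{h+1}$ and the difference $D_h^t=V_h^t-V_h^*$. Put

$$
\Sigma=\mathbb E\sum_{t,h}(\psi_h^t)_+,\qquad \Omega=\mathbb E\sum_{t,h}\mathrm{Var}_xD^t_{h+1}.
$$

**Lemma 4.** $\;\Sigma\le CHT\rho(1+\rho L^2)+\Omega/(8H)$.

*Proof.* **A fixed function.** Take $f:\mathcal S\to[0,H-h]$, put $D=f-V^*_{h+1}$, and consider a block of size $M\ge1$. By (4) with $\alpha=1/(16H)$, together with (5) for a historical block,

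$$
(\hat P-P_x)D\le\frac{\mathrm{Var}_xD}{16H}+2\rho+\frac{16HZ}{M}.
$$

At an exploratory cell, apply (4) to $(f-P_xf)^2-\mathrm{Var}_xf$ with $\alpha=1/H^2$. This gives $\mathrm{Var}_{\hat P}f\le2\,\mathrm{Var}_xf+H^2Z'/M$, and hence

$$
4\,\mathrm{Var}_{\hat P}f+H\le8v_x+16\,\mathrm{Var}_xD+4H^2Z'/M .
$$

At a pooled cell put $Z'=0$. Use $\beta(8v,M)\le8\beta(v,M)$ and the Lipschitz property of $\beta$. With $Y_{x,i}(f)=\max\{Z,Z'\}$, we get

$$
\mathcal T_{x,i}f-r_x-P_xf\le F_{x,i}+\frac{\mathrm{Var}_xD}{8H}+2\rho+\frac{17H\,Y_{x,i}(f)}{M}.
$$

This inequality holds pathwise for every $f$. For fixed $f$, we have $\mathbb P(Y_{x,i}(f)>y)\le2e^{-y}$. By Lemma 3, it remains to prove

$$
\mathbb E\sum_{t,h}\frac{Y_{x,i}(V^t_{h+1})}{M_{x,i}}\le CT\rho^2L^2. \tag{8}
$$

**Completion orders.** List the cells in the order in which they complete target blocks. By (F1), pooled cells contribute at most $T\rho^2$ entries. By (F2), exploratory cells contribute at most $2eLT\rho^2$. The list thus has length at most

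$$
B=\min\{HT,\lfloor6LT\rho^2\rfloor\}.
$$

Let $\mathcal W$ contain all lists of length at most $B$ in which no cell occurs more than $I$ times. Then $|\mathcal W|\le(HSA+1)^B\le e^{2LB}$. Every prefix of a list specifies active blocks, and hence value functions. Each $V^t$ arises from a prefix of the realized list.

Fix $\omega\in\mathcal W$. Let $Y^\omega_{x,i}$ be the maximum of $Y_{x,i}(V_{h+1})$ over the value functions of its prefixes. Conditionally on all blocks in later epochs, the $Y^\omega_{x,i}$ in epoch $h$ are independent, with tails at most $4HTe^{-y}$.

Put $\Xi^\omega=\sum_{x,i}(Y^\omega_{x,i}-3L)_+$. There are at most $2HSAT$ blocks. Integrating over epochs $1,2,\dots,H$ in turn and using (3),

$$
\mathbb Ee^{\Xi^\omega/2}\le(1+4HTe^{-3L})^{2HSAT}\le e .
$$

It follows that $\mathbb E\max_\omega\Xi^\omega\le2\log(e|\mathcal W|)\le2+4LB$.

For any nonempty block, the number of visits while it is active, divided by its size, is at most $\min\{2,8T\rho^2\}$. This follows from (F3), using (F2) if $\mathcal E\ne\emptyset$ and (F1) otherwise. Also $\sum_{t,h}1/M_{x,i}\le T\rho^2+4L|\mathcal E|$. The left side of (8) is therefore at most

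$$
3L\big(T\rho^2+4L|\mathcal E|\big)+\min\{2,8T\rho^2\}(2+4LB)\le CT\rho^2L^2. \qquad∎
$$

### A.4. Completing the Proof

Telescoping gives $\mathbb E\sum_h\psi_h^t=\mathbb E[V_1^t(s_1)-V_1^{\pi_t}(s_1)]$. By Lemma 2,

$$
\mathrm{Regret}(T)-\mathbb E\sum_{t,h}\psi_h^t\le35HT\rho. \tag{9}
$$

Let $\mathrm{gap}_x=V_h^*(s)-r_x-P_xV^*_{h+1}\ge0$. Then $\mathrm{Regret}(T)=\mathbb E\sum_{t,h}\mathrm{gap}_x$, and $D_h^t(s_h^t)-P_xD^t_{h+1}=\psi_h^t-\mathrm{gap}_x$. Apply (6) conditionally on the past of each episode, and use $|\psi|=2\psi_+-\psi$ and (9):

$$
\Omega\le2H\,\mathbb E\sum_{t,h}\big(|\psi_h^t|+\mathrm{gap}_x\big)\le2H(2\Sigma+35HT\rho).
$$

Substituting into Lemma 4 and rearranging gives $\Sigma\le CHT\rho(1+\rho L^2)$. By (9), the regret satisfies a bound of the same form.

Finally, $\rho=2\rho^*$ implies $T\le4HSA/\rho^2$, so $L\le2\log(HSA)+\log(4/\rho^2)$. Hence $\rho L^2\le C(1+\rho\log^2(HSA))$. ∎

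## B. Proofs of Theorem 2 and Corollary 1

Take $\rho=\frac12\min\{1,\rho^*\}$. It is not admissible, so the common value $K$ of the $K_h(\rho)$ exceeds $\max\{1/4,T\rho^2/H\}$.

### B.1. Construction

Give each state–action pair the mass $\kappa_x=e^{-k_x}\mathbf 1\{k_x\le\log2A\}$. Every nonzero mass is at least $1/(2A)$. Let $s_\dagger$ be a state of least total mass. The other states have total mass at least $K/2>1/8$.

Split those of the other states that have positive mass into groups of $A$ states, with at most one smaller group. A full group has mass at least $1/2$. Discard the smaller group if its mass is below $1/8$. In that case a full group exists, so at most a fifth of the mass is lost.

We obtain at most $S-1$ groups $G_j$, with masses $m_j\ge1/8$ and $\sum_jm_j\ge K/4$. Put $w_j=m_j/\sum_{j'}m_{j'}$. Assign each group its own *hub* state, different from $s_\dagger$.

Let $q=\lfloor H/4\rfloor$. The MDP is as follows.

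- At epoch $1$, every action leads to hub $j$ with probability $w_j$. From epoch $2$ onward, $s_\dagger$ is absorbing.
- At epoch $2l$, for $l=1,\dots,q$, the actions at hub $j$ lead deterministically to states of $G_j$, and every such state can be selected.
- At epoch $2l+1$, a cell $x$ with state in $G_j$ leads to $s_\dagger$ with probability $1/H-\theta_x$. Otherwise it leads to a fresh hub drawn from $(w_j)$.
- From epoch $2q+2$ onward, all states are absorbing, and every state except $s_\dagger$ pays $1$. All other rewards are $0$.

Unreachable cells are fixed arbitrarily.

In $G_j\times\mathcal A$, choose a *reference* pair of least mass. The other pairs have total mass $\bar m_j\ge m_j/2\ge1/16$. Independently for each $(l,j)$, with probability $1/2$ plant nothing. Otherwise plant one non-reference pair $x$, chosen with probability $p_x=\kappa_x/\bar m_j$.

Let $\epsilon=\rho/(32H)$. Set $\theta_x=\epsilon$ at reference cells, $\theta_x=2\epsilon$ at planted cells, and $\theta_x=0$ elsewhere. The historical model equals the target, except that it has $\theta_x=0$ at planted cells with $H\Delta_x>\rho$. There the $\ell_1$ distance is $4\epsilon\le\Delta_x$, so Assumption 1 holds.

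### B.2. Indistinguishability

Fix $(l,j)$, the choices at all other pairs $(l',j')$, and an episode $t$. Consider the history $\mathcal D_0$, the learner's randomness and the first $t-1$ episodes. Let $\mathbb P_0$ be their law when nothing is planted at $(l,j)$. Let $\mathbb P_1$ be the mixture of their laws over planted cells. We show that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$.

The likelihood ratio is $\sum_xp_x\Lambda_x^0\Lambda_x^1$, where the two factors come from the historical and target observations at $x$. The Bernoulli parameters $1/H$ and $1/H-2\epsilon$ lie in $[1/(2H),1/4]$. Their $\chi^2$ and Kullback–Leibler divergences, in either direction, are thus at most $\gamma\rho^2/H$, where $\gamma=1/96$.

Under $\mathbb P_0$, the $\Lambda_x^0$ are independent with mean $1$, and $\mathbb E_0(\Lambda_x^0)^2\le e^{\gamma k_x}$. This includes the case $H\Delta_x>\rho$, where $\Lambda_x^0=1$. Since $e^{-k}(e^{\gamma k}-1)\le\gamma$,

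$$
\mathbb E_0\Big|\sum_xp_x\Lambda_x^0-1\Big|\le\Big(\sum_xp_x^2(e^{\gamma k_x}-1)\Big)^{1/2}\le\sqrt{\gamma/\bar m_j}\le4\sqrt\gamma .
$$

Let $n_x$ be the conditional expectation under $\mathbb P_0$, given $\mathcal D_0$, of the number of visits to $x$. Pinsker's inequality and the chain rule give

$$
\mathbb E_0\big[\,|\Lambda_x^1-1|\;\big|\;\mathcal D_0\big]\le\sqrt{2\gamma\rho^2n_x/H}.
$$

We have $\sum_x\mathbb E_0n_x\le Tw_j\le8T\bar m_j/K$ and $\sum_xp_x^2e^{\gamma k_x}\le1/\bar m_j$. By Cauchy–Schwarz,

$$
\mathbb E_0\sum_xp_x\Lambda_x^0|\Lambda_x^1-1|\le\sqrt{\frac{16\gamma T\rho^2}{HK}}\le4\sqrt\gamma .
$$

The two bounds give $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le4\sqrt\gamma<1/2$.

### B.3. From Testing to Regret

The probability of avoiding $s_\dagger$ is at least $1-q/H\ge3/4$, and there are at least $H/4$ paying epochs. The value after surviving any epoch $2l+1$ is thus at least $3H/16$.

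On reaching hub $j$ at epoch $2l$, the learner uses two actions to select a cell. Call the selection *wrong* if it is a non-reference cell and nothing is planted, or if it is the reference cell and something is planted. A wrong selection incurs gaps totalling at least $3H\epsilon/16$.

Given the data before episode $t$, the law of that episode up to the selection does not depend on the planting at $(l,j)$. It reaches the hub with probability at least $3w_j/4$. The prior probability of a wrong selection is therefore at least

$$
\tfrac12\cdot\tfrac34w_j\,\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big)\ge\tfrac3{16}w_j .
$$

Summing over $t,l,j$ and using $q\ge H/8$, the prior average of the regret is at least $\frac9{256}qTH\epsilon\ge cHT\rho$. This proves Theorem 2. ∎

### B.4. Proof of Corollary 1

Every $\rho\ge\sqrt{HSA/T}$ is admissible. A smaller $\rho$ is admissible exactly when $\rho\ge H\Delta$ and $k=N\rho^2/H$ satisfies $k>\log2A$ or $ke^k\ge z$. Let $W(z)$ be the positive solution of $We^W=z$. Then

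$$
\rho^*=\min\Big\{\sqrt{HSA/T},\;\max\big\{H\Delta,\sqrt{Hk^*/N}\big\}\Big\},\qquad k^*=\min\{\log2A,\,W(z)\}.
$$

Since $\frac12\log(1+z)\le W(z)\le\log(1+z)$, we have $\ell/2\le k^*\le2\ell$, and so $H\rho^*\asymp\mathfrak r$. Theorems 1 and 2 give (a), because increasing any $N_x$ cannot increase $\rho^*$. Without history, $\rho^*=\sqrt{HSA/T}$, and dividing gives (b). ∎

## C. Proof of Theorem 3

Constants may now depend on $H$ and $S$. Put $u=\sqrt{2\ell/N}$. The hypotheses give

$$
\ell\to\infty,\qquad u\to0,\qquad c\,A\min\{1,N/T\}\le e^\ell\le C\,A\min\{1,N/T\}. \tag{10}
$$

The function $\Gamma=\Gamma_{H,S}$ is positively homogeneous and Lipschitz. Independent fair-coin rewards show that $\Gamma(u,\Delta)\ge Hu/2+2H\Delta$. An error of $o(T(u+\Delta))$ is therefore negligible.

### C.1. Upper Bound

All cells are pooled, so $\pi_t$ is optimal in the empirical MDP formed from the active blocks. For block $(x,i)$, let $(r',P')$ be its true parameters, historical or target. Let $\sigma_{x,i}$ be the standard deviation of $R+V^*_{h+1}(S')$ under its law. Put

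$$
\xi_{x,i}=|\hat r-r'|+\|\hat P-P'\|_1,\qquad \epsilon'_{x,i}=\hat r-r'+(\hat P-P')V^*_{h+1}.
$$

By the inequalities of Hoeffding and Bernstein, there is $Z_{x,i}\ge0$ with $\mathbb P(Z_{x,i}>y)\le Ce^{-y}$ such that

$$
\xi_{x,i}\le C\sqrt{Z_{x,i}/M_{x,i}},\qquad \epsilon'_{x,i}\le\sigma_{x,i}\sqrt{2Z_{x,i}/M_{x,i}}+HZ_{x,i}/M_{x,i}.
$$

Let $\bar\xi=\Delta+\max_{x,i}\xi_{x,i}$. A union bound gives $\mathbb E\bar\xi^2\le C(\Delta^2+N^{-1}\log A)\to0$. By backward induction, every policy's empirical and target values differ by at most $C\bar\xi$ at all states. In particular, $\|V^t-V^*\|_\infty\le C\bar\xi$.

**Errors at visited cells.** With $a_i=M_{x,i}/N$, put $\zeta_{x,i}=(Z_{x,i}/a_i-\ell)_+$. Then $Z_{x,i}/M_{x,i}\le(\ell+\zeta_{x,i})/N$ and $\mathbb E\zeta_{x,i}\le Ce^{-a_i\ell}/a_i$. A block is active for at most $2a_i\min\{T,N\}$ visits, so (10) gives

$$
\mathbb E\sum_{t,h}\zeta_{x,i}\le CA\min\{T,N\}e^{-\ell}\le CT .
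$$

Consequently,

$$
\mathbb E\sum_{t,h}\xi_{x,i}^2\le CTu^2,\qquad
\mathbb E\sum_{t,h}\epsilon'_{x,i}\le u\,\mathbb E\sum_{t,h}\sigma_{x,i}+CT(N^{-1/2}+u^2).
$$

The last term is $o(Tu)$. Write $b_h=1+\frac12\mathrm{sp}(V^*_{h+1})$. By (5),

$$
\psi_h^t\le\epsilon'_{x,i}+\Delta b_h+C(\xi_{x,i}+\Delta)\bar\xi .
$$

By Cauchy–Schwarz, the final term has expected sum $o(T(u+\Delta))$.

**Underestimation.** The value $V_1^t(s_1)$ is at least the empirical value of $\pi^*$. Telescoping along $\pi^*$ in the target gives

$$
V_1^*(s_1)-V_1^t(s_1)\le\Delta\sum_hb_h+C\Delta\bar\xi+C\sum_{h,s}\max_i\xi_{(h,s,\pi_h^*(s)),i}.
$$

The last sum involves only $HS$ fixed cells, so its expectation is $O(N^{-1/2})=o(u)$. Combining the two parts,

$$
\mathrm{Regret}(T)\le\sum_t\mathbb E\Big[u\sum_h\sigma_{x,i}+2\Delta\sum_hb_h\Big]+o(T(u+\Delta)).
$$

Let $\mathcal R_t$ be the reward process whose law at $(h,s)$ is the true law of the active block at $(h,s,\pi_t(h,s))$. Its value function is within $C\bar\xi$ of $V^*$. Its state distributions are within $C\Delta$ of those of $\pi_t$ in the target.

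Given the past, the bracket therefore has expectation at most $\Phi_{\mathcal R_t}(u,\Delta)$, up to an error bounded by $C(u+\Delta)\bar\xi$. Since $\Phi_{\mathcal R_t}\le\Gamma$, the upper bound follows, uniformly over the models.

### C.2. Lower Bound

By passing to subsequences, assume that $\Delta/(u+\Delta)$ converges. It suffices to prove, for each fixed $\mathcal R$ and $\varepsilon\in(0,1)$, that

$$
\mathrm{Regret}^*(T)\ge T\,\Phi_{\mathcal R}((1-\varepsilon)u,\Delta)-o(T(u+\Delta)). \tag{11}
$$

Replacing a reward $R$ by a Bernoulli variable of conditional mean $R$ preserves values and cannot reduce any $\sigma_{h,s}$. By continuity, we may also assume that each law $\nu=\nu_{h,s}$ of $\mathcal R$ has full support on $\{0,1\}\times\mathcal S$. Constants may now depend on $\mathcal R$.

**Construction.** Set $\theta=(1-\varepsilon)u$ if $\Delta=O(u)$, and $\theta=0$ if $u=o(\Delta)$. At $(h,s)$ define

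$$
\nu'=\Big(1+\theta\,\frac{R+U_{h+1}(S')-U_h(s)}{\sigma_{h,s}}\Big)\nu,\qquad
\tau=\delta_{(1,s_+)}-\tfrac12\delta_{(0,s_+)}-\tfrac12\delta_{(0,s_-)},
$$

where $s_+$ maximizes and $s_-$ minimizes $U_{h+1}$, and $\delta$ denotes a point mass.

Choose one special action uniformly and independently at each $(h,s)$. It has historical law $\nu'$ and target law $\nu'+\Delta\tau$. Every other action has historical law $\nu$ and target law $\nu-\Delta\tau$. For small $u$ and $\Delta$, these are probability laws that satisfy Assumption 1.

Under every policy, values and state distributions are within $O(u+\Delta)$ of those of $\mathcal R$. A non-special action thus has gap at least

$$
\theta\sigma_{h,s}+\Delta\big(2+\mathrm{sp}(U_{h+1})\big)-O((u+\Delta)^2).
$$

Hence (11) follows once we show that the special action at $(h,s)$ is played in episode $t$ with probability $o(1)$, uniformly in $t\le T$ and in the algorithm.

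**The special action is rarely found.** Fix $(h,s,t)$ and all other special actions. We compare three laws:

- under $\mathbb P_a$, action $a$ is special at $(h,s)$;
- under $\mathbb P_0$, no action is special there;
- under $\mathbb P'_a$, action $a$ has the special historical law but the ordinary target law.

Fix $\kappa\in(0,1)$ and put $n_*=\lfloor\kappa/(u+\Delta)^2\rfloor$. Let $E_a$ be the event that $(h,s,a)$ is visited in episode $t$, or more than $n_*$ times before it. On every sample path,

$$
\sum_a\mathbf 1_{E_a}\le1+T(u+\Delta)^2/\kappa. \tag{12}
$$

The event $E_a$ depends on at most the first $n_*$ target observations at that cell. The two target laws have Kullback–Leibler divergence $O((u+\Delta)^2)$. Pinsker's inequality gives

$$
\mathbb P_a(E_a)\le\mathbb P'_a(E_a)+C\sqrt\kappa .
$$

If $\theta=0$, then $\mathbb P'_a=\mathbb P_0$. By (12) and $T\Delta^2=o(A)$, the average of $\mathbb P'_a(E_a)$ over $a$ tends to zero.

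Otherwise, under $\mathbb P'_a$, the historical log-likelihood ratio against $\mathbb P_0$ has mean $(1+o(1))N\theta^2/2=(1+o(1))(1-\varepsilon)^2\ell$ and variance $O(\ell)$. By Chebyshev's inequality, it exceeds $(1-\varepsilon)\ell$ with probability $o(1)$. Using (10), (12) and $\Delta=O(u)$,

$$
\frac1A\sum_a\mathbb P'_a(E_a)\le\frac{e^{(1-\varepsilon)\ell}}{A}\Big(1+\frac{CT\ell}{\kappa N}\Big)+o(1)\le\frac{C\ell e^{-\varepsilon\ell}}{\kappa}+o(1)\to0 .
$$

In both cases, the special action is played with probability at most $C\sqrt\kappa+o(1)$. Since $\kappa$ is arbitrary, (11) holds. ∎
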